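# Optimal Labelling of the Training Sites for Classification of a Nuggetless Spatial Gaussian Observation: Checkerboards and a Devil's Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation of a nuggetless Gaussian process is classified by the plug-in Bayes rule into one of two populations with unknown constant means, unknown common sill and known correlation function. The $n$ training sites form a growing cubic grid, and their population labels are chosen to minimize the exact expected error rate. For scale mixtures of Gaussian correlation functions with summable power decay, the minimum is found up to $o(1/n)$. The solution is governed by one explicit index $t$. If $t\le1$, the label-dependent term of order $1/n$ can be removed. If $t>1$, the share of the larger class converges to a continuous function of $t$. This share exceeds $1/2$ below a finite threshold, which can happen even with equal priors. From the threshold on, optimal labellings are asymptotically checkerboards. On a line, for $t>1$ and every non-trivial mixture of exponential correlations with such decay, optimal labellings are asymptotically rotation (Sturmian) sequences, and the share locks at every rational value in $[1/2,1)$.

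**Keywords:** Gaussian random field, expected error rate, training label configuration, Sturmian sequence, devil's staircase.

## 1 Introduction

When training observations are independent, a training design for discriminant analysis is just a pair of class sizes. With spatially correlated observations it also matters which population is sampled at which site. The labels determine how accurately the difference of the means is estimated. They also determine how strongly that estimation error enters the kriging correction at the site to be classified.

Dučinskas [1] expanded the expected error rate (EER) of the plug-in rule when the observation to be classified is correlated with the training sample. He compared two labellings of eight sites and concluded in favour of the symmetric one. Class sizes for independent samples had been optimized in [2]. Later work treats random labels [3] and numerical comparisons of sampling schemes [4]. To our knowledge, the minimum of the EER over all labellings has not been studied.

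In this paper that problem is solved to order $1/n$ for constant means, growing cubic grids and the correlation functions specified in Section 3. Theorem 1 gives the minimum and reduces the design problem to an index $t$, which compares the imbalance of labels that the rule needs with the imbalance that the design can supply. For $t>1$, Theorem 2 shows in every dimension that optimal class sizes are unequal up to a threshold and that checkerboards take over beyond it. Theorem 3 describes the whole range $t>1$ on a line for non-trivial mixtures of exponentials. There the optimal class share is a devil's staircase: a continuous monotone function with a plateau at every rational level in its range.

The proofs pass through a problem about ground states of a spin system, and several ideas for that problem are borrowed. Alternating and periodic arrangements are familiar in the estimation of treatment contrasts under correlated errors [5, 6]. The optimality of alternating charges for Gaussian mixture potentials was proved in [7]. Ground states of convex repulsive interactions on a line were found by Hubbard [8] and by Pokrovsky and Uimin [9], and their staircase by Bak and Bruinsma [10]. Sturmian sequences also arise in scheduling observations for a Kalman filter [11]. The new part is the reduction of the exact classification problem to these ground states, together with the design rule that results.

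## 2 Main concepts and definitions

In population $\Omega_l$, $l=1,2$, the observation at $s\in\mathbb R^m$ is $Z(s)=\beta_l+\varepsilon(s)$. The process $\varepsilon$ is centred Gaussian with covariance $\sigma^2r(|s-u|)$. The function $r$ is known, while $\beta_1,\beta_2,\sigma^2$ are unknown. The priors $\pi_1,\pi_2>0$ are known. Put
$$\gamma=\ln(\pi_1/\pi_2),\qquad \Delta=|\beta_1-\beta_2|/\sigma>0 .$$

The training sample $T$ is taken on a set $D_n$ of $n\ge3$ sites, and $Z_0=Z(s_0)$ is to be classified. A *labelling* is a non-constant vector $y\in\{-1,1\}^{D_n}$, where $+1$ stands for $\Omega_1$. Its class sizes are $n_1,n_2$ and its design matrix is $X$. Let $R$ be the correlation matrix of $T$ and $r_0$ the vector of correlations between $T$ and $Z_0$. Put
$$\alpha_n=R^{-1}r_0,\qquad k_n=1-r_0'\alpha_n,\qquad B_n=1-\mathbf 1'\alpha_n .$$

Let $\hat\beta$ be the generalized least squares estimator, and let $\hat\sigma^2$ be the generalized residual sum of squares divided by $n-2$. The rule of [1] chooses $\Omega_1$ when
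$$\frac{UV}{k_n\hat\sigma^2}+\gamma>0,\qquad U=Z_0-\alpha_n'(T-X\hat\beta)-\frac{\hat\beta_1+\hat\beta_2}{2},\qquad V=\hat\beta_1-\hat\beta_2. \tag{1}$$
It is invariant under affine changes of the measurement scale, so we take $\sigma=1$ and $\beta_1-\beta_2=\Delta$.

**Definition 1.** $\mathrm{EER}(y)$ is the unconditional probability of misclassification by (1) under the labelling $y$. A labelling is *optimal* if it minimizes $\mathrm{EER}(y)$ over all $2^n-2$ labellings.

The ordinary kriging weights and variance,
$$w=\alpha_n+\frac{B_nR^{-1}\mathbf 1}{\mathbf 1'R^{-1}\mathbf 1},\qquad K_n=k_n+\frac{B_n^2}{\mathbf 1'R^{-1}\mathbf 1},$$
do not depend on the labels.

**Definition 2.** The *kriged label* and the *information* of $y$ are
$$M=M(y)=w'y,\qquad I=I(y)=\frac14\Bigl(y'R^{-1}y-\frac{(\mathbf 1'R^{-1}y)^2}{\mathbf 1'R^{-1}\mathbf 1}\Bigr). \tag{2}$$

With $\Phi$ and $\varphi$ the standard normal distribution function and density, put
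$$G_K(\theta)=\pi_1\Phi\Bigl(\frac{\theta-\Delta/2}{\sqrt K}\Bigr)+\pi_2\Phi\Bigl(-\frac{\theta+\Delta/2}{\sqrt K}\Bigr).$$
This function decreases up to $\theta_K=-\gamma K/\Delta$ and increases afterwards, with limits $\pi_2$ and $\pi_1$ at $\mp\infty$. Hence $P(K)=G_K(\theta_K)$ satisfies
$$P(K)\le G_K,\qquad P(K)<\min(\pi_1,\pi_2)\le1-G_K. \tag{3}$$
The Bayes error with known parameters is $P(k_n)$.

**Lemma 1.** *Let $V\sim N(\Delta,1/I)$ and $(n-2)\hat\sigma^2\sim\chi^2_{n-2}$ be independent, and put $\Theta=-M(V-\Delta)/2-\gamma k_n\hat\sigma^2/V$. Then*
$$\mathrm{EER}(y)=E\bigl[G_{K_n}(\Theta)1_{\{V>0\}}+(1-G_{K_n}(\Theta))1_{\{V<0\}}\bigr]. \tag{4}$$

*Proof.* The stated joint law of the estimators $V$ and $\hat\sigma^2$ is standard. The normal equation $\mathbf 1'R^{-1}(T-X\hat\beta)=0$ allows us to replace $\alpha_n$ by $w$ in (1). Since $w'\mathbf 1=1$,
$$U=Z_0-w'T+MV/2=\Delta y_{s_0}/2+e+M(V-\Delta)/2 .$$
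Here $y_{s_0}=\pm1$ is the label of $Z_0$, and $e\sim N(0,K_n)$ is the ordinary kriging error of $\varepsilon(s_0)$.

The vector $\operatorname{cov}(T,e)=r_0-Rw$ is a multiple of $\mathbf 1$. So $e$ is independent of the contrasts of $T$, and hence of $(V,\hat\sigma^2)$. Inequality (1) is equivalent to $V(\Delta y_{s_0}/2+e-\Theta)>0$. Conditioning on $(V,\hat\sigma^2)$ gives (4). □

## 3 The asymptotically optimal labelling

The quantities $\Delta$, $\pi_1$ and $s_0$ are fixed. We use the following assumptions.

(A1) $D_n=\{-L,\dots,L\}^d\subset\mathbb Z^d\subset\mathbb R^m$, where $n=(2L+1)^d\to\infty$, and $s_0\notin\mathbb Z^d$.

(A2) $r(h)=\int e^{-\lambda h^2}\nu(d\lambda)$ for a probability measure $\nu$ on $(0,\infty)$.

(A3) $r(h)\le C(1+h)^{-d-\eta}$ for some $C,\eta>0$.

The exponential model of [1] and all Matérn models satisfy (A2) and (A3).

Let $f(\omega)=\sum_{j\in\mathbb Z^d}r(|j|)e^{\mathrm ij\cdot\omega}$ and $\omega_*=(\pi,\dots,\pi)$. For $0<z<1$, Jacobi's triple product identity reads
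$$\sum_{j\in\mathbb Z}z^{j^2}e^{\mathrm ij\omega}=\prod_{l\ge1}(1-z^{2l})\bigl[(1-z^{2l-1})^2+2z^{2l-1}(1+\cos\omega)\bigr].$$
The right side is at least its positive value at $\pi$ plus a positive multiple of $1+\cos\omega$. Multiplying over coordinates and integrating against $\nu$ gives
$$f(0)\ge f(\omega)\ge f(\omega_*)+c\sum_{l=1}^d(1+\cos\omega_l),\qquad f(\omega_*)>0,\quad c>0. \tag{5}$$
By Wiener's lemma, $1/f(\omega)=\sum_jq_je^{\mathrm ij\cdot\omega}$ with $\sum|q_j|<\infty$. Put $a=\sum q_j=1/f(0)$ and
$$\alpha_j=\sum_iq_{j-i}\,r(|i-s_0|),\qquad B=1-\sum_j\alpha_j,\qquad k=1-\sum_j\alpha_j\,r(|j-s_0|).$$
Lemma 2 shows that $B>0$ and $k>0$.

**Definition 3.** The *index* of the design problem is
$$t=\frac{\operatorname{dist}(M_*,\mathcal A)}{B},\qquad M_*=\frac{2\gamma k}{\Delta^2},\qquad \mathcal A=\Bigl\{\sum_j\alpha_jz_j:\ z\in\{-1,1\}^{\mathbb Z^d}\Bigr\}. \tag{6}$$

The number $M_*$ will turn out to be the ideal kriged label. Labels near $s_0$ contribute an element of the compact set $\mathcal A$ to $M$, and unequal class sizes contribute at most $B$ more. So $t>1$ means that the ideal value is out of reach.

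Extend a labelling by $+1$ outside $D_n$. Its *empirical law* is the uniform distribution on its shifts by the elements of $D_n$. Every weak limit of empirical laws is a stationary law on $\{-1,1\}^{\mathbb Z^d}$. For a stationary law $\mu$ put
$$x(\mu)=E_\mu y_0,\qquad H(\mu)=\sum_jq_jE_\mu y_0y_j,$$
and define
$$g(x)=\max\{H(\mu):x(\mu)=x\}-ax^2,\qquad |x|\le1. \tag{7}$$
A law attaining this maximum is called a *ground state*.

The functionals $x(\cdot)$ and $H$ are affine and continuous on a compact convex set, and $a>0$. Thus $g$ is upper semicontinuous and strictly concave, hence continuous. It is even and $g(\pm1)=0$. Mixing the two constant configurations gives $g(x)\ge a(1-x^2)$.

**Lemma 2.** *Under* (A1)–(A3), $B>0$, $k_n\to k>0$ *and* $n(K_n-k_n)\to B^2/a$. *Every sequence of labellings has a subsequence whose empirical laws converge to some $\mu$ and along which, for some $A\in\mathcal A$,*
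$$M\to A+Bx(\mu),\qquad 4I/n\to H(\mu)-ax(\mu)^2. \tag{8}$$
*Conversely, for every $A\in\mathcal A$ and every stationary $\mu$ with $|x(\mu)|<1$, some sequence of labellings satisfies* (8).

*Proof.* We use Jaffard's theorem [12]: if a matrix indexed by $\mathbb Z^d$ is invertible on $\ell^2$ and has entries $O((1+|i-j|)^{-d-\eta})$, then so does its inverse. By (5), the eigenvalues of all the matrices $R$ lie in $[f(\omega_*),f(0)]$. Place these matrices as diagonal blocks on disjoint translates of the cubes, with ones on the rest of the diagonal. The theorem shows that the absolute row sums of $R^{-1}$ are bounded uniformly in $n$.

Let $\mathbf R=(r(|i-j|))$ and $Q=(q_{i-j})=\mathbf R^{-1}$ be the infinite matrices, and write $D=D_n$. The identity $Q\mathbf R=\mathrm{Id}$ gives
$$R^{-1}-Q_{DD}=Q_{DD^c}\mathbf R_{D^cD}R^{-1}.$$
Row $i$ of this symmetric matrix has absolute sum at most a constant times $e_n(i)=\sum_{j\notin D}|q_{i-j}|$. These numbers are bounded, tend to zero for fixed $i$, and satisfy $\sum_{i\in D}e_n(i)=o(n)$.

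By dominated convergence, $\alpha_n\to(\alpha_j)$ in $\ell^1$. Also, uniformly in $y\in\{-1,1\}^D$,
$$y'R^{-1}y=\sum_{i,j\in D}q_{i-j}y_iy_j+o(n),\qquad \mathbf 1'R^{-1}y=a\sum_{i\in D}y_i+o(n).$$
This gives the limits of $k_n$ and $n(K_n-k_n)$, and
$$M=\sum_{j\in D}\alpha_jy_j+\frac Bn\sum_{j\in D}y_j+o(1).$$
To obtain (8), take a subsequence along which the labellings converge at every site and their empirical laws converge.

For the converse, write $A=\sum\alpha_jz_j$. Tile the grid by cubes of side $\lfloor\sqrt L\rfloor$, fill them with independent samples from $\mu$, and then set $y_j=z_j$ for $|j|\le\sqrt L$. By Chebyshev's inequality, the averages of $y_i$ and of $y_iy_{i+j}$ over $i\in D$ converge in probability to their $\mu$-expectations. Hence (8) holds in probability, and therefore for suitable realizations.

It remains to prove positivity. Poisson summation gives $\sum_je^{-\lambda|j-s_0|^2}<\sum_je^{-\lambda|j|^2}$. Hence $B=1-a\sum_jr(|j-s_0|)>0$.

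Next, choose a function $\psi$ on $\mathbb R^m$ with smooth compactly supported Fourier transform such that $\psi=0$ on $\mathbb Z^d$ and $\psi(s_0)=1$. It can be obtained by multiplying a suitable function of this type by $\sin\pi s_l$ with $l\le d$, or by $s_l$ with $l>d$. The spectral density of $\varepsilon$ is bounded below on compact sets. So for all finitely supported weights $v$, the Cauchy–Schwarz inequality gives
$$1=\Bigl|\psi(s_0)-\sum v_j\psi(j)\Bigr|^2\le C'\operatorname{var}\Bigl(\varepsilon(s_0)-\sum v_j\varepsilon(j)\Bigr).$$
Thus $k\ge1/C'$. □

Put $\Delta_0=\Delta/\sqrt k$ and
$$C_0=\tfrac12G_k''(\theta_k)=\frac{\pi_1\Delta_0}{2k}\,\varphi\Bigl(\frac{\Delta_0}2+\frac\gamma{\Delta_0}\Bigr),\qquad C_1=\frac{B^2}a+\frac{2\gamma^2k^2}{\Delta^2}.$$
For regular sequences of labellings, the next lemma gives the first-order term of [1]. To minimize over all labellings, we also need a lower bound for degenerate sequences.

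**Lemma 3.** *Assume* (A1)–(A3), *and let $M\to M_\infty$ and $4I/n\to\iota$ along a sequence of labellings. Then*
$$\liminf n\bigl(\mathrm{EER}(y)-P(k_n)\bigr)\ge C_0\Bigl(C_1+\frac{(M_\infty-M_*)^2}{\iota}\Bigr), \tag{9}$$
*where $0/0=0$ and $v/0=\infty$ for $v>0$. If $\iota>0$, the limit exists and equals the right side.*

*Proof.* Since $\partial_KG_K=\frac12G_K''$ and $G_K'(\theta_K)=0$, we have $P'(k)=C_0$. Therefore
$$n\bigl(P(K_n)-P(k_n)\bigr)\to C_0B^2/a .$$
It remains to study $n(\mathrm{EER}(y)-P(K_n))$. By (3), the integrand in (4) is never below $P(K_n)$.

If $I$ is bounded along a subsequence, the probability of $\{V<0\}$ is bounded away from zero. By (3), the quantity under study then tends to infinity. So we may assume $I\to\infty$, and thus $V\to\Delta$ in probability.

Direct calculation gives
$$-\sqrt n(\Theta-\theta_{K_n})=Y_n+Y_n'-\sqrt n\,\gamma(K_n-k_n)/\Delta,$$
where the last term tends to zero and
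$$Y_n=\sqrt n(V-\Delta)\Bigl(\frac M2-\frac{\gamma k_n}{\Delta V}\Bigr),\qquad Y_n'=\frac{\gamma k_n\sqrt n(\hat\sigma^2-1)}{V}.$$
Pass to a subsequence along which $Y_n$ converges in law to some $Y$ with values in $[-\infty,\infty]$. Since $\hat\sigma^2$ is independent of $V$, the pair $(Y_n,Y_n')$ converges to an independent pair $(Y,Y')$ with $Y'\sim N(0,2\gamma^2k^2/\Delta^2)$. If $\iota>0$, then $Y\sim N(0,(M_\infty-M_*)^2/\iota)$. If $\iota=0$ and $M_\infty\ne M_*$, then $|Y|=\infty$ almost surely.

The functions
$$\Gamma_n(v)=n\bigl(G_{K_n}(\theta_{K_n}+v/\sqrt n)-P(K_n)\bigr)$$
converge to $C_0v^2$ locally uniformly and are monotone on each half-line. Hence, for every $N$,
$$\liminf n\bigl(\mathrm{EER}(y)-P(K_n)\bigr)\ge C_0E\min\{(Y+Y')^2,N\}.$$
As $N\to\infty$, the right side tends to $C_0(EY^2+EY'^2)$. This proves (9).

If $\iota>0$, the event $\{V\le\Delta/2\}$ has probability $o(1/n)$. On its complement, $Y_n$ and $Y_n'$ have bounded fourth moments. Also $\Gamma_n(v)\le C'v^2$ with a constant $C'$, because the functions $G_{K_n}''$ are uniformly bounded. Uniform integrability gives the limit. □

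**Theorem 1.** *Under* (A1)–(A3),
$$\min_y\mathrm{EER}(y)=P(k_n)+\frac{C_0}{n}\bigl(C_1+B^2\Lambda(t)\bigr)+o(1/n), \tag{10}$$
*where*
$$\Lambda(t)=0\quad(t\le1),\qquad \Lambda(t)=\min_{0\le x<1}\frac{(t-x)^2}{g(x)}\quad(t>1).$$

(i) *If $t\le1$, then $M\to M_*$ along every sequence of optimal labellings.*

(ii) *If $t>1$, the minimum defining $\Lambda(t)$ is attained at a unique point $x_t$. Along every sequence of optimal labellings, $|n_1-n_2|/n\to x_t$, and every limit of the empirical laws is a ground state with mean $\pm x_t$.*

*Proof.* Let $t>1$. The ratio $(t-x)^2/g(x)$ is continuous on $(-1,1)$ and tends to infinity at both ends. A point $x$ minimizes it exactly when the line through $(t,0)$ and $(x,\sqrt{g(x)})$ supports the graph of $\sqrt g$. This graph is strictly concave, so the minimizer is unique. It is non-negative because $g$ is even.

Take any sequence of labellings and a subsequence as in Lemma 2. With $x=x(\mu)$,
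$$|M_\infty-M_*|\ge B(t-|x|)>0,\qquad \iota\le g(x). \tag{11}$$
The fraction in (9) is therefore at least $B^2\Lambda(t)$. Equality requires that $|x|=x_t$ and that $\mu$ be a ground state.

Conversely, choose $A\in\mathcal A$ nearest to $M_*$, and a ground state with mean $x_t\operatorname{sign}(M_*-A)$. Then (11) holds with equalities, and Lemmas 2 and 3 give the upper bound in (10). Optimal labellings must attain this bound along every subsequence, which proves (ii).

Now let $t\le1$. The lower bound in (10) follows from (9). If $t<1$, the same construction with $|x|=t$ gives $M_\infty=M_*$ and $\iota>0$. If $t=1$, let $|x|\uparrow1$ and use
$$\frac{(1-|x|)^2}{g(x)}\le\frac{1-|x|}{a}.$$
This proves (10). Finally, $\iota$ is always finite, so a subsequence of optimal labellings with $M_\infty\neq M_*$ would contradict (9) and (10). □

Denote the one-sided derivatives of $g$ by $g'_\pm$.

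**Theorem 2.** *Under* (A1)–(A3), *the function $t\mapsto x_t$ is continuous and non-increasing, and maps $(1,\infty)$ onto $[0,1)$. The threshold*
$$t_0=2g(0)/|g_+'(0)|$$
*is finite and at least $2$. For optimal labellings the following holds.*

(i) *If $1<t<t_0$, the share of the larger class converges to a limit strictly between $1/2$ and $1$.*

(ii) *If $t\ge t_0$, the proportion of pairs of neighbouring sites with equal labels tends to zero.*

*Proof.* By (5), $1/f(\omega)\le1/f(\omega_*)-c'\sum_l(1+\cos\omega_l)$ with $c'=c/f(0)^2$. Integrate this against the spectral probability measure of the sequence $E_\mu y_0y_j$. With $e_l$ the unit vectors,
$$H(\mu)\le\frac1{f(\omega_*)}-2c'\sum_{l=1}^d\mu(y_0=y_{e_l}).$$
Moreover, $\mu(y_0=y_{e_l})\ge|E_\mu(y_0+y_{e_l})/2|=|x(\mu)|$. The equal mixture of the two checkerboards has $H=1/f(\omega_*)$. It is therefore the only ground state with mean zero, and $g(x)\le g(0)-2c'd|x|$. In particular, $g_+'(0)<0$.

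The support condition in the proof of Theorem 1 reads
$$g_+'(x)\le-\frac{2g(x)}{t-x}\le g_-'(x).$$
Thus $x_t=0$ exactly when $t\ge t_0$. For $0<x<1$, we have $x_t=x$ exactly when
$$x+\frac{2g(x)}{|g_+'(x)|}\le t\le x+\frac{2g(x)}{|g_-'(x)|}. \tag{12}$$
Concavity and $g(1)=0$ give $g(x)\ge(1-x)|g_+'(x)|$ for $0\le x<1$. So $t_0\ge2$, and the left end of (12) is at least $2-x>1$. Hence every value in $[0,1)$ is taken.

For $x<x'$, the ratio $(t-x)/(t-x')$ decreases in $t$. So if $x$ is at least as good as $x'$ at some $t$, it is strictly better at all larger $t$. Thus $x_t$ is non-increasing, and it is continuous because its range is an interval. Statements (i) and (ii) now follow from Theorem 1. □

For $0<p<1$, let $\mu_p$ be the stationary law of the *rotation sequence*
$$y_j=2\bigl(\lfloor jp+\vartheta\rfloor-\lfloor(j-1)p+\vartheta\rfloor\bigr)-1,\qquad j\in\mathbb Z,$$
with $\vartheta$ uniform on $[0,1)$. The sequence is periodic for rational $p$ and Sturmian for irrational $p$.

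**Theorem 3.** *Assume* (A1) *and* (A3) *with $d=1$. Let $r(h)=\int e^{-\lambda h}\nu_1(d\lambda)$, where $\nu_1$ is a probability measure on $(0,\infty)$ that is not a point mass. For $t>1$ put $p_t=(1+x_t)/2$.*

(i) *With signs chosen so that $+1$ denotes the larger class, the empirical laws of optimal labellings converge to $\mu_{p_t}$.*

(ii) *The continuous non-increasing function $p_t$ takes every rational value in $[1/2,1)$ on an interval of positive length. It takes every irrational value in that range at exactly one point.*

The theorem covers nested models with two or more different exponential components, the functions $\exp(-h^\kappa)$ with $0<\kappa<1$, and Matérn models with smoothness below $1/2$.

*Proof.* Exponentials are scale mixtures of Gaussians, so (A2) holds. We first find the shape of the coefficients $q_j$. With $z=2-2\cos\omega$,
$$f(\omega)=\int\frac{2\sinh\lambda}{z+2\cosh\lambda-2}\,\nu_1(d\lambda).$$
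This is a Stieltjes function of $z$. The reciprocal of a non-zero Stieltjes function is a complete Bernstein function [13, Theorems 6.2 and 7.3]. That is,
$$\frac1{f(\omega)}=a+bz+\int_{(0,\infty)}\frac z{z+u}\,\tau(du),\qquad b\ge0,\quad\int\frac{\tau(du)}{1+u}<\infty,$$
for a positive measure $\tau$. If $\tau$ were zero, $r(j)$ would be geometric. Then $r(2)=r(1)^2$, and $\nu_1$ would be a point mass. Hence $\tau\ne0$.

Write $u=2\cosh\lambda-2$, so that $u/(z+u)=\tanh(\lambda/2)\sum_je^{-\lambda|j|}e^{\mathrm ij\omega}$. For $j\ge1$ we obtain
$$J_j:=-q_j=b\,1_{\{j=1\}}+\int\tanh(\lambda/2)\,e^{-\lambda j}\,\tau(du).$$
Consequently,
$$c_\ell:=J_{\ell-1}-2J_\ell+J_{\ell+1}>0\quad(\ell\ge2),\qquad J_j=\sum_{\ell>j}(\ell-j)c_\ell,$$
and $\sum_\ell\ell(\ell-1)c_\ell=2\sum_jJ_j<\infty$.

So the interaction is convex, and we are in the setting of [8, 9]. We give a direct argument, since both an explicit formula and uniqueness are needed. Let $N_\ell$ count the labels $+1$ among $y_1,\dots,y_\ell$, with $N_0=0$. The number of unequal pairs in this block is $N_\ell(\ell-N_\ell)$. Therefore
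$$H(\mu)=a+2\sum_{j\ge1}J_j(1-E_\mu y_0y_j)=a+4\sum_{\ell\ge2}c_\ell\,E_\mu N_\ell(\ell-N_\ell).$$

Let $h_\ell$ be the concave piecewise linear function that interpolates $N(\ell-N)$ at $N=0,\dots,\ell$. Put $p=(1+x(\mu))/2$ and suppose $0<p<1$. Jensen's inequality gives
$$E_\mu N_\ell(\ell-N_\ell)\le h_\ell(\ell p),$$
with equality exactly when $N_\ell\in\{\lfloor\ell p\rfloor,\lceil\ell p\rceil\}$ almost surely. The law $\mu_p$ achieves equality for all $\ell$ at once. Thus
$$g(x)=a(1-x^2)+4\sum_{\ell\ge2}c_\ell\,h_\ell\Bigl(\frac{\ell(1+x)}2\Bigr). \tag{13}$$

Since every $c_\ell$ is positive, a ground state must achieve all these equalities. By stationarity, almost surely $|N_j-N_i-(j-i)p|<1$ for all $0\le i<j$. Fix $\ell$ and put
$$\vartheta=\max_{0\le j\le\ell}(N_j-jp)\in[0,1).$$
Then $N_j=\lfloor jp+\vartheta\rfloor$ for $0\le j\le\ell$. Writing $\{\cdot\}$ for the fractional part, $N_j-\lfloor jp\rfloor$ is the indicator of the event $\vartheta\ge1-\{jp\}$. Its mean is $\{jp\}$, because $E_\mu N_j=jp$. These events are nested, so their probabilities determine their joint law, which is the same as for uniform $\vartheta$. Hence $\mu_p$ is the only ground state with mean $2p-1$, and Theorem 1 gives (i).

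The slope of $h_\ell$ is bounded in absolute value by $\ell-1$ and drops by $2$ at each interior integer. So one-sided derivatives in (13) may be taken termwise, and
$$g_-'(x)-g_+'(x)=4\sum_{\ell\ge2:\ \ell p\in\mathbb Z}\ell c_\ell,\qquad p=\frac{1+x}2 .$$
This is positive exactly when $p$ is rational. Statement (ii) follows from (12) and Theorem 2. □

## 4 Examples and discussion

Every value $t>1$ occurs, in two different ways.

With unequal priors and $|M_*|>\sum|\alpha_j|$, we have $t=(|M_*|-\sum|\alpha_j|)/B$. The index then sweeps $(1,\infty)$ as the separation $\Delta$ decreases.

With equal priors, $t$ does not depend on the unknown parameters. It is continuous in $s_0$. It vanishes at the midpoint of a grid edge, by reflection symmetry of the weights $\alpha_j$. It tends to infinity as $s_0$ approaches a site, since then $\operatorname{dist}(0,\mathcal A)\to1$ and $B\to0$. So even in the planar exponential model with equal priors, there are positions $s_0$ at which the condition $n_1/n_2\to1$ rules out optimality.

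The first example is $r(h)=\rho^h$ on a line. Formula (13) remains valid, with $a=(1-\rho)/(1+\rho)$, $c_2=\rho/(1-\rho^2)$ and all other $c_\ell$ equal to zero. Hence $g(x)=(1-x)(ax+1/a)$ for $x\ge0$, and
$$x_t=\max\Bigl\{0,\ \frac{2-t(1-a^2)}{2a^2t+1-a^2}\Bigr\},\qquad t_0=\frac{(1+\rho)^2}{2\rho}.$$
There is only one plateau. By Theorem 3, an arbitrarily small second exponential component with a different range creates all the others.

The second example is the nested model $r(h)=0.36\cdot0.2^h+0.64\cdot0.8^h$ on a line. Here
$$\frac{2.016}{f(\omega)}=z+2.75-\frac{1.215}{z+0.5},\qquad a=\frac{0.32}{2.016},\qquad c_\ell=\frac{1_{\{\ell=2\}}+0.405\cdot2^{-\ell}}{2.016}.$$
Table 1 lists five plateaus obtained from (12) and (13). For a site $s_0$ far from the line, $t$ is close to $2|\gamma|/\Delta^2$.

**Table 1.** Asymptotically optimal labellings for the nested model; $+$ is the larger class.

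| Share $p_t$ | Repeated pattern | Values of $t$ (rounded) |
|---|---|---|
| $4/5$ | $+\,+\,+\,+\,-$ | $[1.444,\ 1.476]$ |
| $3/4$ | $+\,+\,+\,-$ | $[1.590,\ 1.668]$ |
| $2/3$ | $+\,+\,-$ | $[1.883,\ 2.111]$ |
| $3/5$ | $+\,+\,-\,+\,-$ | $[2.299,\ 2.412]$ |
| $1/2$ | $+\,-$ | $[2.746,\ \infty)$ |

The third example returns to the eight neighbours of $s_0$ considered in [1], with $r(h)=\rho^h$ and $\gamma=0$. Put $s_0$ at the origin. The design $\xi_1$ preferred there has
$$D_1=\{(0,1),(1,1),(1,0),(1,-1)\},\qquad D_2=-D_1 .$$
Let $\xi_3$ be obtained by reversing its four corner labels. Both labellings are odd under $s\mapsto-s$, so both have $M=0$. Lemma 1 then gives
$$\mathrm{EER}=\Phi\Bigl(-\frac\Delta{2\sqrt{K_n}}\Bigr)+\Phi(-\Delta\sqrt I)\Bigl[2\Phi\Bigl(\frac\Delta{2\sqrt{K_n}}\Bigr)-1\Bigr],$$
which is strictly decreasing in $I$.

Put $u_1=1-\rho^2$, $u_2=1-\rho^{2\sqrt2}$ and $u_3=\rho-\rho^{\sqrt5}>0$. On odd vectors, indexed by $(1,0),(0,1),(1,1),(-1,1)$, the matrix $R$ acts as
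$$\begin{pmatrix}u_1\mathrm{Id}&u_3W\\u_3W'&u_2\mathrm{Id}\end{pmatrix},\qquad W=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$
Inverting it gives
$$I(\xi_1)=\frac{u_1+u_2-2u_3}{u_1u_2-2u_3^2}<\frac{u_1+u_2+2u_3}{u_1u_2-2u_3^2}=I(\xi_3).$$
So $\xi_3$ is strictly better than $\xi_1$ for every $\Delta>0$ and $0<\rho<1$. Neither the asymmetry index of [1] nor the first-order expansion distinguishes these two designs.

Two questions are left open. For $t\le1$, the term of order $1/n$ does not determine the pattern of the optimal labelling. For $d\ge2$ and $1<t<t_0$, the optimal patterns are characterized as ground states of (7), but we have not identified them explicitly.
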